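# Multiscale matrix pencils from $3n$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale and shift method of Cuyt and Lee reconstructs an $n$-term cosine sum from $4n$ sub-Nyquist samples, and a sine sum from $4n+2$, provided that the generalized eigenvalues of its matrix pencil are distinct. We lower both counts to $3n$. This holds for all coprime scales and shifts and for every sum with a known number $n$ of terms whose eigenvalues are distinct and different from $\pm1$. An eigenvalue $\pm1$ costs one more sample. The $3n$ samples are consecutive points of a single progression, and the data decide at which end the next one is taken. For an even scale the progression is offset by half a grid step.

Sections 2–4 develop the scheme and carry it over to phase shifts, hyperbolic functions, Chebyshev and spread polynomials and the sinc function. We also remove the assumption of distinct eigenvalues: if $c$ terms collide, then $3n+O(c\log(c+1))$ samples suffice.

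In Section 5 we prove that, for real sums with separated eigenvalues and at large scales, $3n$ is the least number of samples from which a deterministic scheme can reconstruct with the full gain in accuracy offered by the dilation.

## 1 Introduction

The method of de Prony [1] determines a sum of $n$ exponentials from $2n$ equidistant samples, and Hua and Sarkar [2] turned it into a generalized eigenvalue problem. Cuyt and Lee [3] extended this formulation to several other building blocks. Most of them reduce to

$$f(t)=\sum_{i=1}^n\alpha_i\,g(\phi_it),\qquad g=\cos\ \text{ or }\ g=\sin,\qquad \alpha_i\in\mathbb C\setminus\{0\},\quad \phi_i\in\mathbb C,\quad |\Re\phi_i|\Delta<\pi. \tag{1}$$

Here $\Delta$ is the grid step, $\phi_i\ne\pm\phi_l$ for $i\ne l$, and $\phi_i\neq0$ in the sine case.

The main feature of [3] is that the step may be dilated to $\sigma\Delta$, which improves conditioning and resolution. A pencil built from $2n$ samples delivers the values $\lambda_i=\cos(\phi_i\sigma\Delta)$, which we call the *nodes*. A second batch of samples, shifted by $\tau\Delta$ with $\gcd(\sigma,\tau)=1$, removes the aliasing. The total is $4n$ for the cosine and $4n+2$ for the sine. The nodes must be distinct, and for the sine also different from $\pm1$, since otherwise the pencil is singular. The recent paper [4] likewise uses about $4n$ samples for sinusoids with phase shifts and for bivariate cosine sums.

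The number $3n$ has appeared before, subject to a regularity condition. The classical variant of Prony's method for undamped sinusoids [5, Ch. 9] builds an $n\times n$ linear system from $3n$ consecutive samples, but this system can be singular. Arnold and Kaltofen [6] interpolate sparse Chebyshev expansions on progressions of length $3n$. They obtain regularity from a Descartes-type rule of signs, which is not available for oscillating terms. The obstacle is real: even $4n-1$ prescribed consecutive samples can fail to determine $f$ (Theorem 6).

We show that the singular case can always be avoided, without wasting a sample, by letting the data decide whether the sampled interval grows to the left or to the right. With exact data, this gives the following for all coprime $\sigma\ge2$ and $\tau$.

- If $n$ is known and the nodes are distinct, then $3n+s$ samples determine (1), where $s\le2$ is the number of nodes equal to $\pm1$ (Theorem 3).
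- If $c\ge1$ of the terms share their node with another term, then $3n+2c\ln\min(c,\sigma)+6c+2$ samples suffice, even when terms cancel (Theorem 4). The value of $c$ need not be known.

For real sums with separated nodes the count $3n$ is also attained with noisy data. For large $\sigma$ no deterministic scheme that is equally stable can use fewer samples, wherever it takes them (Theorem 5).

Compared with [3] there are two costs. The sampling is adaptive, and for even $\sigma$ the samples lie midway between grid points. Rational shifts of this kind are admitted in [3, Sect. 2.5].

Several ingredients come from earlier work. The symmetric shift operator is used in [7]. Jumping over singular submatrices is the idea behind the Berlekamp–Massey algorithm [8]; what we add is the choice of direction. De-aliasing by Bézout's identity and the use of repeated shifts against collisions are taken from [9], and data-dependent sampling occurs in [10]. The harmonic sum in Theorem 4 has the same origin as the hyperbolic cross of [11, 12], which determines bivariate exponential sums from $O(n\log n)$ samples. Subtracting the groups of terms already found follows the decoding of generalized concatenated codes [13].

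## 2 Three-term recurrences

Let $X$ act on complex sequences $y=(y_j)_{j\in\mathbb Z}$ by

$$(Xy)_j=\xi_jy_{j-1}+\eta_jy_j+\zeta_jy_{j+1},\qquad \xi_j\zeta_j\ne0,$$

with known coefficients. The *order* of $y$ is the dimension of the span of $y,Xy,X^2y,\dots$. A sum of $m$ nonzero eigensequences of $X$ with distinct eigenvalues has order $m$.

### 2.1 Regular windows

A *window* is an interval of integers $W=[a,b]$ of size $d=b-a+1\ge0$. We write $W^{+e}=[a-e,b+e]$. If $p$ is a polynomial of degree $e$, then the values of $p(X)y$ on $W$ depend only on the values of $y$ on $W^{+e}$. Define the $d\times d$ matrices

$$M_r(W)=\big((X^{\ell+r}y)_j\big)_{j\in W,\ 0\le\ell<d},\qquad r=0,1.$$

We call $W$ *regular* if $M_0(W)$ is invertible. Empty windows are regular. The size of a regular window is at most the order of $y$.

For a regular window there is exactly one monic polynomial $p$ of degree $d$ such that the *residual* $w=p(X)y$ vanishes on $W$. It is computed by solving a linear system with matrix $M_0(W)$, which involves only the $3d$ entries of $y$ on $W^{+d}$.

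**Lemma 1.** *Let $W=[a,b]$ be regular, let $e\ge1$, and let the residual $w$ vanish on $W^{+(e-1)}$. If $w_{b+e}\ne0$, then $[a,b+e]$ is regular. If $w_{a-e}\neq0$, then $[a-e,b]$ is regular.*

*Proof.* By symmetry it suffices to treat the first case. In $M_0([a,b+e])$ replace the last $e$ columns by $w,Xw,\dots,X^{e-1}w$. As $p$ is monic of degree $d$, the determinant does not change. Induction on $r=0,\dots,e-1$ shows that $X^rw$ vanishes on $W^{+(e-1-r)}$ and that

$$(X^rw)_{b+e-r}=\zeta_{b+e-r}\cdots\zeta_{b+e-1}\,w_{b+e}\ne0 .$$

So the new columns vanish on $W$. On the rows $b+1,\dots,b+e$ they form an anti-triangular matrix with nonzero anti-diagonal. The whole matrix is block triangular with two invertible diagonal blocks. $\square$

**Corollary 1.** *Let $y$ have order $m\le N$ and let $W$ be regular of size $d$. If the residual $w$ vanishes on $W^{+(N-d)}$, then $m=d$.*

*Proof.* Suppose $w\ne0$, and take the least $e\geq 1$ for which $w_{b+e}$ or $w_{a-e}$ is nonzero. Then $e>N-d$, and Lemma 1 gives a regular window of size $d+e>m$. This is impossible. Hence $p(X)y=0$ and $m\le d$, while $d\le m$ by regularity. $\square$

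### 2.2 Sampling scheme and sparsity

Let an upper bound $N$ for the order be given. Start from the empty window $W=[0,-1]$ and repeat the following steps.

1. For $W=[a,b]$ of size $d$, read the entries of $y$ on $W^{+d}$ that are still missing, and compute $p$.
2. Evaluate, in this order and only until a nonzero value appears,
$$w_{b+1},\ w_{a-1},\ w_{b+2},\ w_{a-2},\ \dots,\ w_{b+N-d},\ w_{a-N+d}. \tag{2}$$
The value $w_{b+e}$ needs the single new entry $y_{b+d+e}$, and $w_{a-e}$ needs $y_{a-d-e}$.
3. If the first nonzero value is $w_{b+e}$, replace $W$ by $[a,b+e]$. If it is $w_{a-e}$, replace $W$ by $[a-e,b]$. If there is none, stop.

**Theorem 1.** *If $y$ has order $m\le N$, the scheme stops with a regular window of size $m$, having read exactly $2N+m$ consecutive entries. For $m=N$ it reads $3m$ entries.*

*Proof.* We claim that after each execution of step 1 the window is regular and the entries read are exactly those on $W^{+d}$. This holds at the start.

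Suppose step 2 finds a nonzero value at distance $e$. The new window $W'\supset W$ has size $d+e$ and is regular by Lemma 1. All entries read so far lie in $W^{+(d+e)}$, which is contained in $(W')^{+(d+e)}$. So the claim persists.

The size of the window increases and is bounded by $m$, so the scheme stops. At that moment $d=m$ by Corollary 1, and the entries read are those on $W^{+N}$. $\square$

### 2.3 Generalized eigenvalue formulation

**Theorem 2.** *Let $y=y^{(1)}+\dots+y^{(m)}$ with $y^{(i)}\ne0$, $Xy^{(i)}=\lambda_iy^{(i)}$ and distinct $\lambda_i$. For a window $W$ of size $m$,*

$$M_r(W)=Y\Lambda^rV^T,\qquad Y=\big(y^{(i)}_j\big)_{j\in W,\,i},\quad V=\big(\lambda_i^\ell\big)_{0\le\ell<m,\,i},\quad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$

*If $W$ is regular, the $\lambda_i$ are the generalized eigenvalues of the pencil $(M_1(W),M_0(W))$, and the entries of $y$ on $W^{+m}$ determine all $y^{(i)}$.*

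*Proof.* The factorization restates $X^\ell y=\sum_i\lambda_i^\ell y^{(i)}$. If $W$ is regular, then $Y$ is invertible, which gives the eigenvalues. Further,

$$y^{(i)}=\prod_{l\ne i}\frac{X-\lambda_l}{\lambda_i-\lambda_l}\;y .$$

This yields $y^{(i)}$ on $W^{+1}$, and the recurrence $Xy^{(i)}=\lambda_iy^{(i)}$ extends it to $\mathbb Z$. $\square$

## 3 Trigonometric functions

From now on

$$(Xy)_j=\tfrac12(y_{j-1}+y_{j+1}).$$

For the Chebyshev polynomials we have $(T_\ell(X)y)_j=\frac12(y_{j-\ell}+y_{j+\ell})$. So, up to a change of basis, the pencil of Theorem 2 is Toeplitz-plus-Hankel.

We rescale $t$ so that $\Delta=1$. We fix coprime integers $\sigma\ge2$ and $\tau\ge1$, and integers $k_1,k_2$ with $k_1\sigma+k_2\tau=1$. A frequency with $|\Re\phi|<\pi$ is determined by $u=e^{\mathrm i\phi\sigma}$ and $v=e^{\mathrm i\phi\tau}$, because

$$e^{\mathrm i\phi}=u^{k_1}v^{k_2}. \tag{3}$$

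Let $\chi=1$ for the cosine and $\chi=-1$ for the sine, so that $f(-t)=\chi f(t)$.

### 3.1 Cosine and sine function

We sample the single progression

$$y_j=f(\tau/2+j\sigma),\qquad j\in\mathbb Z. \tag{4}$$

Its mirror image $-\tau/2+j\sigma$ lies at distance $\tau$, so the symmetry of $f$ supplies the shift.

For odd $\sigma$ one can take $\tau$ even, and then all sampling points are integers. For even $\sigma$ no single progression of integers with step $\sigma$ can serve, because $g(\phi t)$ and $g((\pi-\phi)t)$ agree on it up to a constant sign.

**Theorem 3.** *Let $f$ be given by (1), with $n$ known and with distinct nodes, $s$ of which equal $\pm1$. Then $f$ is reconstructed from the $3n$ consecutive samples (4) selected by the scheme of Section 2.2, together with the $s$ samples $f(3\tau/2+j\sigma)$, $0\le j<s$.*

*Proof.* Put $u_i=e^{\mathrm i\phi_i\sigma}$. The $i$-th term contributes to (4) the sequence

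$$y^{(i)}_j=\alpha_ig\big(\phi_i(\tau/2+j\sigma)\big)=A_iu_i^j+B_iu_i^{-j},\qquad A_iB_i\neq0,\qquad \chi A_i/B_i=e^{\mathrm i\phi_i\tau}. \tag{5}$$

It satisfies $Xy^{(i)}=\lambda_iy^{(i)}$.

We first check that $y^{(i)}\neq0$. This is clear if $u_i\ne\pm1$. If $u_i=\pm1$, then $y^{(i)}_j=\alpha_ig(\phi_i\tau/2)u_i^j$. Suppose $g(\phi_i\tau/2)=0$. Then $\phi_i\sigma$ and $\phi_i\tau$ both lie in $\pi\mathbb Z$, so $\phi_i\in\pi\mathbb Z$ and hence $\phi_i=0$. For the sine this is excluded, and for the cosine it contradicts $g(0)=1$.

So $y$ has order $n$. Theorems 1 and 2 deliver the $\lambda_i$ and $y^{(i)}$ from $3n$ samples.

Let $\lambda_i\ne\pm1$. The roots of $u^2-2\lambda_iu+1$ are $u_i^{\pm1}$. Since $(\alpha_i,\phi_i)$ and $(\chi\alpha_i,-\phi_i)$ describe the same term, we may take either root as $u_i$. Two consecutive entries of $y^{(i)}$ give $A_i$ and $B_i$. Then (5) and (3) give $\phi_i$, and a nonzero entry of $y^{(i)}$ gives $\alpha_i$.

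Let $\lambda_i=u_i=\pm1$. Subtract the terms already found from the $s$ additional samples. What remains is the sum of $\alpha_ig(3\phi_i\tau/2)u_i^j$ over the $s$ outstanding terms, and this determines each $\alpha_ig(3\phi_i\tau/2)$. Dividing by $y_0^{(i)}$ gives

$$\frac{g(3\phi_i\tau/2)}{g(\phi_i\tau/2)}=2\cos(\phi_i\tau)-\chi .$$

So $e^{\mathrm i\phi_i\tau}$ is known up to inversion. As $u_i=u_i^{-1}$, formula (3) gives $\pm\phi_i$, and $\alpha_i$ follows as before. $\square$

No candidate sets need to be intersected, and the third value $\cos(\phi_i(\sigma+\tau))$ used in [3] is not required.

### 3.2 Colliding terms

Call a term *isolated* if no other term has the same node. Terms that are not isolated may cancel completely in (4). To find them we use the *rows*

$$\big(f((k+\tfrac12)\tau+j\sigma)\big)_{j\in\mathbb Z},\qquad k=0,1,2,\dots$$

**Theorem 4.** *Let $f$ be a sum of the form (1) with at most $n$ terms, of which $n-c$ are isolated, where $c\ge1$. Given only the bound $n$, a deterministic adaptive scheme reconstructs $f$ by matrix pencils and linear systems from at most*

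$$3n+2c\ln\min(c,\sigma)+6c+2$$

*samples. In every row that it uses, the indices $j$ read form an interval containing $0$.*

*Proof.* Expand $f$ in exponentials $e^{\mathrm i\phi t}$, and let $f_u$ collect those with $e^{\mathrm i\phi\sigma}=u$. Then

$$f=\sum_uf_u,\qquad f_u(t+\sigma)=uf_u(t),\qquad f_u(-t)=\chi f_{1/u}(t). \tag{6}$$

Row $k$ equals $\sum_uf_u((k+\frac12)\tau)\,u^j$. We call it *known* when all coefficients in this expansion are known.

*The first row.* Apply Theorems 1 and 2 to row $0$ with $N=n$. This makes it known at the cost of $2n+m$ samples, where $m$ is its order. By the proof of Theorem 3, every isolated term contributes a nonzero eigensequence. Hence the now known number $q=n-m$ is at most $c$.

Let $n_\lambda$ be the number of terms with node $\lambda$. There are at least $m$ distinct nodes, so $\sum_\lambda(n_\lambda-1)\le q$. For $k\geq1$ let $\nu_k$ be the number of nodes with $n_\lambda>k$. Then

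$$\nu_k\le\lfloor q/k\rfloor,\qquad \sum_{k\ge1}\nu_k\le q. \tag{7}$$

Let $\mu_u$ be the number of exponentials in $f_u$, and let $\lambda=(u+u^{-1})/2$. Then $\mu_u=n_\lambda$ for $u\ne\pm1$, and $\mu_u\le2n_\lambda$ for $u=\pm1$. Also $\mu_u\le\sigma$, because the frequencies in $f_u$ differ by multiples of $2\pi/\sigma$ and lie in the strip $|\Re\phi|<\pi$. Thus

$$\mu_u\le K+1,\qquad K=\min(2q+1,\sigma-1). \tag{8}$$

*A provisional model.* Suppose that rows $0,\dots,k-1$ are known. By (6), each $f_u$ is then known at the $2k$ equidistant points $(\ell+\frac12)\tau$, $-k\le\ell<k$. By (3), the values $e^{\mathrm i\phi\tau}$ within $f_u$ are distinct. So if $\mu_u\le k$, the $k\times k$ Hankel matrix of these data has rank $\mu_u$, and the classical pencil [2], followed by (3), returns $f_u$.

We attempt this computation for each of the finitely many $u$ with nonzero data, and call the result $\tilde f_u$. We put $\tilde f_u=0$ if the data vanish, if the computation breaks down, or if it returns a frequency with $e^{\mathrm i\phi\sigma}\ne u$. In all cases

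$$\tilde f_u(t+\sigma)=u\tilde f_u(t),\qquad\text{and}\qquad \tilde f_u=f_u\ \text{ if }\ \mu_u\le k. \tag{9}$$

*The next row.* Let $\tilde f=\sum_u\tilde f_u$. By (9), row $k$ of $f-\tilde f$ has the form

$$r_j=\sum_{u:\ \mu_u>k}\rho_uu^j .$$

Each $r_j$ costs one sample of $f$. In the sequence

$$h_j=r_{j+1}-r_{j-1}=\sum_u(u-u^{-1})\rho_uu^j$$

the bases $u=\pm1$ drop out, so $h$ has order at most $\nu_k$. By (7), Theorems 1 and 2 apply with $N=\lfloor q/k\rfloor$. They give all $\rho_u$ with $u\ne\pm1$ from at most $2\lfloor q/k\rfloor+\nu_k$ consecutive entries of $h$, and these require two more consecutive entries of $r$. If $N=0$, we simply read $r_0$ and $r_1$. Two consecutive entries of $r$ then give $\rho_1$ and $\rho_{-1}$. So row $k$ is known.

*The count.* Once rows $0,\dots,K$ are known, (8) and (9) give $\tilde f=f$. By (7) the number of samples is at most

$$2n+m+\sum_{k=1}^K\big(2\lfloor q/k\rfloor+\nu_k+2\big)\le3n+2\sum_{k=1}^K\lfloor c/k\rfloor+2K .$$

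Finally $\sum_{k\le K}\lfloor c/k\rfloor\le c\,(1+\ln\min(c,\sigma))$ and $K\le2c+1$. $\square$

Theorems 3 and 4 describe a single algorithm. The first row has order $n$ exactly when the hypotheses of Theorem 3 hold, so the absence of collisions is certified by the samples themselves.

### 3.3 Phase shifts and two variables

**Corollary 2.** *Let $n$ be known. Every real sum*

$$f(t)=\sum_{i=1}^n\alpha_i\sin(\phi_it-\psi_i),\qquad \alpha_i\ne0,\quad 0<\phi_1<\dots<\phi_n<\pi,$$

*is reconstructed from its values at $3n$ adaptively chosen consecutive integers. No deterministic scheme that samples at integers reconstructs all these sums from fewer samples.*

*Proof.* Each term of $y_j=f(j)$ is a nonzero eigensequence of $X$ with eigenvalue $\cos\phi_i$, and is determined by that sequence. So Theorems 1 and 2 apply.

For the lower bound, restrict the parameters to the connected open subset of $\mathbb R^{3n}$ where $\alpha_i>0$ and $0<\psi_i<\pi$. There, different parameters give different functions. For $J\subset\mathbb Z$ with $|J|<3n$, the map from the parameters to $(f(j))_{j\in J}$ is real analytic. Outside a null set its rank is locally constant and less than $3n$, so its fibres are not single points.

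Choose parameters outside the countable union of these null sets. If a scheme stops after fewer than $3n$ samples of this sum, then another sum gives the same answers and receives the same output. $\square$

With a scale $\sigma>1$ and distinct nodes different from $\pm1$, apply Theorems 1 and 2 to $f(j\sigma)$. This gives the $2n$ bases $u_i^{\pm1}$ and their coefficients. A Vandermonde system in $2n$ consecutive samples $f(\tau+j\sigma)$ then gives the $e^{\pm\mathrm i\phi_i\tau}$, and (3) applies. The total is $5n$, whereas the reduction to $2n$ exponentials in [3, Sect. 3.3] takes $6n$.

The bivariate real sums $\sum_i\alpha_i\cos\langle\phi_i,x\rangle$ of [4, Sect. 5] are covered by the proof of Theorem 3. Let $d_1,d_2\in\mathbb R^2$ be independent, and put $P_i=\langle\phi_i,d_1\rangle$ and $Q_i=\langle\phi_i,d_2\rangle$. Assume that $|P_i|,|Q_i|<\pi$ and that the $|P_i|$ are distinct and nonzero. On the line $d_2/2+jd_1$, formula (5) holds with $u_i=e^{\mathrm iP_i}$ and $A_i/B_i=e^{\mathrm iQ_i}$. So $3n$ samples suffice, which is the number of parameters.

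## 4 Hyperbolic, polynomial and special functions

The reductions to (1) below are those of [3], except for the differencing step in Section 4.2.

### 4.1 Hyperbolic functions and the sinc function

Sums of $\cosh(\phi_it)$ or $\sinh(\phi_it)$ with $|\Im\phi_i|\Delta<\pi$ are of the form (1) with frequencies $\mathrm i\phi_i$.

If $f(t)=\sum_i\alpha_i\operatorname{sinc}(\phi_it)$ with the $\phi_i$ as in the sine case of (1), then $tf(t)$ is a sine sum with coefficients $\alpha_i/\phi_i$.

In these cases Theorems 3 and 4 hold with the same counts.

### 4.2 Chebyshev and spread polynomials

Let $f$ be an $n$-term sum of Chebyshev polynomials of degrees $m_i$. For the first, second, third and fourth kind respectively, consider

$$f(\cos\theta),\qquad \sin\theta\,f(\cos\theta),\qquad \cos(\theta/2)f(\cos\theta),\qquad \sin(\theta/2)f(\cos\theta).$$

These are cosine or sine sums in $\theta$ with frequencies $m_i$, $m_i+1$, $m_i+\frac12$ and $m_i+\frac12$. If the frequencies are below $\pi/\Delta$, Theorems 3 and 4 again hold with the same counts.

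For a sum of spread polynomials with $0<2m_i\Delta<\pi$, put

$$F(\theta)=f(\sin^2\theta)=\tfrac12\sum_{i=1}^n\alpha_i(1-\cos 2m_i\theta).$$

This is a cosine sum with at most $n+1$ terms, so Theorems 3 and 4 apply with the bound $n+1$. If the nodes $\cos(2m_i\sigma\Delta)$ are distinct and different from $\pm1$, one can do better. Then

$$F(\theta+\sigma\Delta/2)-F(\theta-\sigma\Delta/2)=\sum_{i=1}^n\alpha_i\sin(m_i\sigma\Delta)\sin(2m_i\theta)$$

satisfies the hypotheses of Theorem 3 with $s=0$. Its $3n$ consecutive samples cost $3n+1$ evaluations of $f$.

## 5 Minimal number of samples

Again $\Delta=1$. All schemes in this section are deterministic.

### 5.1 Stable reconstruction

With exact data one could try to save samples by searching through all aliases, and we claim no lower bound for (1) in that setting. The purpose of the dilation, however, is to gain a factor $\sigma$ in the accuracy of the frequencies. For schemes that achieve this gain we determine the sample count exactly.

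Fix $n$ and $0<\gamma<1/n$. Let $\mathcal F_\sigma$ consist of the sums (1) with real parameters and

$$0<\phi_i<\pi,\qquad\gamma\le|\alpha_i|\le1,\qquad|\lambda_i|\le1-\gamma,\qquad|\lambda_i-\lambda_l|\ge\gamma\quad(i\ne l). \tag{10}$$

Call a scheme *$(\kappa,C)$-stable at scale $\sigma$* if the following holds for every $f\in\mathcal F_\sigma$ and every $\varepsilon\le\kappa/\sigma$. Whenever the samples carry real errors of size at most $\varepsilon$, the output satisfies, after reordering,

$$|\tilde\alpha_i-\alpha_i|\le C\varepsilon,\qquad|\tilde\phi_i-\phi_i|\le C\varepsilon/\sigma. \tag{11}$$

**Theorem 5.**

*(a) There are $\kappa,C>0$, depending only on $n$ and $\gamma$, such that for all coprime $\sigma,\tau$ some scheme using $3n$ adaptively chosen consecutive samples (4) is $(\kappa,C)$-stable at scale $\sigma$.*

*(b) For any $\kappa,C>0$ and all $\sigma\ge\sigma_0(n,\gamma,\kappa,C)$, no scheme using at most $3n-1$ samples is $(\kappa,C)$-stable at scale $\sigma$. This holds even if it samples adaptively at arbitrary real points.*

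*Proof.* Part (a) is proved in the Appendix.

For (b), let $\varepsilon=\kappa/\sigma$ and round every sample to the nearest multiple of $\varepsilon$. Since $|f|\le n$, a scheme with at most $3n-1$ samples has at most

$$(2n/\varepsilon+2)^{3n-1}=O(\sigma^{3n-1})$$

possible outputs.

Choose disjoint closed intervals $I_1,\dots,I_n\subset(0,\pi)$ of positive length such that the values $\lambda_i=\cos\psi_i$ satisfy (10) whenever $\psi_i\in I_i$. Let $\psi_i\in I_i$ and $\alpha_i\in[\gamma,1]$ run through grids of spacing $3C\varepsilon$, and put

$$\phi_i=(\psi_i+2\pi\ell_i)/\sigma,\qquad \ell_i\in\mathbb Z,\quad 0\le\ell_i<\sigma/2 .$$

This gives at least $c_0\sigma^{3n}$ members of $\mathcal F_\sigma$, with $c_0>0$ independent of $\sigma$. For large $\sigma$, any two distinct frequencies in this construction are at least $3C\varepsilon/\sigma$ apart. Hence no output satisfies (11) for two of these sums, and for large $\sigma$ there are too few outputs. $\square$

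### 5.2 Prescribed samples

Adaptivity cannot be dropped from Theorem 3.

**Theorem 6.** *Let $4n<\tau\le\sigma$. For any $4n-1$ consecutive points of the progression in (4), there are two different real $n$-term sums (1) that agree at these points, each with distinct nodes different from $\pm1$.*

*Proof.* Let $t_0$ be the middle point and $T=|2t_0|$. Then $T\ge\tau>4n$ and $\gcd(T,\sigma)=1$. Consider the $2n$ frequencies $\phi=\pi k/T$ with $1\le k\le4n$, where $k$ is odd for the cosine and even for the sine.

Two of their nodes coincide only if $T$ divides $(k+k')/2$ or $(k-k')/2$. A node equals $\pm1$ only if $T$ divides $k$. So the nodes are distinct and different from $\pm1$.

Since $g(\phi t_0)=0$, we have $g(\phi(t_0+j\sigma))=\pm\sin(j\phi\sigma)$, with a sign independent of $j$. A combination of the $2n$ terms therefore vanishes for $|j|\le2n-1$ as soon as it vanishes for $j=1,\dots,2n-1$. These $2n-1$ equations have a nontrivial solution.

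None of its coefficients is zero. Indeed, $\sin(j\psi)/\sin\psi$ is a polynomial of degree $j-1$ in $\cos\psi$, so every maximal minor is a nonzero multiple of a Vandermonde determinant. Moving $n$ of the terms to the other side gives the two sums. $\square$

### 5.3 The cost of collisions

Call a scheme *anchored* if it samples only in the rows of Section 3.2, and the indices read in each row that it uses form an interval containing $0$. For such schemes the logarithm in Theorem 4 cannot be removed.

**Theorem 7.** *Let $2\le c\le n$ and $\sigma,\tau\ge2c$. Suppose an anchored scheme reconstructs all cosine sums with at most $n$ terms. Then on every cosine sum $f$ with $n-c$ terms it reads at least $\frac c4(\ln\frac c2-1)$ samples, counted row by row.*

*Proof.* Let $L_1\ge L_2\ge\dots$ be the lengths of the intervals read, padded with zeros. Suppose that $2r(2L_r+1)\le c$ for some $r\geq1$. Choose nonzero functions

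$$E(t)=\sum_{\ell=0}^{r-1}a_\ell\cos\frac{2\pi\ell t}\sigma,\qquad F(t)=\sum_{\ell=0}^{2L_r}b_\ell\cos\frac{2\pi\ell t}\tau$$

as follows. The function $E$ is constant on each row, and we let it vanish on the rows of the $r-1$ longest intervals. We let $F$ vanish at $\tau/2+j\sigma$ for $|j|<L_r$. In both cases there are more unknowns than conditions.

Since $F$ has period $\tau$, it vanishes at all points read in the other rows. So $EF$ is a nonzero function that vanishes at every point read. It is a cosine sum with at most $2r(2L_r+1)\le c$ terms, and its frequencies are at most $2\pi((r-1)/\sigma+2L_r/\tau)<\pi$. The scheme cannot tell $f$ from $f+EF$, a contradiction.

Hence $L_r>c/(4r)-\frac12$ for all $r$. Summing over $r\le c/2$ gives the bound. $\square$

## 6 Numerical illustration

Take $\sigma=5$, $\tau=2$ and

$$f(t)=\tfrac2{\sqrt3}\sin(\pi t/3)+\sin(\pi t/2).$$

The samples $y_j=f(1+5j)$ are as follows.

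| $j$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|
| $y_j$ | $-1$ | $-1$ | $1$ | $2$ | $0$ | $-2$ | $-1$ | $1$ |

The seven values $y_{-2},\dots,y_4$ are odd about $j=1$. So the windows $[0,1]$ and $[1,2]$ are singular, and the classical method with six of these samples fails.

Our scheme finds $y_0\ne0$ and moves to $W=[0,0]$, where $p(x)=x-\frac14$. It then finds $w_1=0$ and $w_{-1}=\frac14$, and so turns left to $W=[-1,0]$. The six samples $y_{-3},\dots,y_2$ give

$$M_0(W)=\begin{pmatrix}1&1/2\\2&1/2\end{pmatrix},\qquad M_1(W)=\begin{pmatrix}1/2&1/4\\1/2&1/4\end{pmatrix},$$

with generalized eigenvalues $\frac12$ and $0$.

Take $u_1=e^{-\mathrm i\pi/3}$ and $u_2=\mathrm i$. Both eigensequences vanish at $j=1$, so (5) gives $e^{\mathrm i\phi_i\tau}=u_i^{-2}$. With $\sigma-2\tau=1$, formula (3) gives $e^{\mathrm i\phi_i}=u_i^5$. Hence $\phi_1=\pi/3$ and $\phi_2=\pi/2$.

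## 7 Conclusion

The table lists the sample counts for known $n$ and for distinct nodes different from $\pm1$. The new counts are for adaptive sampling.

| building block | earlier count | new count |
|---|---|---|
| $\cos$, $\cosh$, $T_m$, with $\sigma>1$ | $4n$ [3] | $3n$ |
| $\sin$, $\sinh$, $\operatorname{sinc}$, with $\sigma>1$ | $4n+2$ [3] | $3n$ |
| spread polynomials, with $\sigma>1$ | $4n+2$ [3] | $3n+1$ |
| sine with phase shift, $\sigma=1$ | $4n$ [3, 4] | $3n$ |
| sine with phase shift, $\sigma>1$ | $6n$ [3] | $5n$ |
| bivariate cosine | $4n$ [4] | $3n$ |

Theorems 3 and 4 together cover every sum (1), without any condition on the nodes. For real cosine and sine sums the count $3n$ is optimal in the sense of Theorem 5. With phase shifts and $\sigma=1$ it is optimal even for exact data. We do not claim that $5n$ is optimal, and the counts of [3] for the exponential, Gaussian and gamma functions are left unchanged.

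## Appendix

We prove Theorem 5(a). The constants come from compactness and are not made explicit.

Let $\mathcal K$ be the set of real sequences

$$y_j=\sum_{i=1}^n\alpha_i\cos(\beta_i+j\psi_i),\qquad\beta_i\in[0,2\pi],\quad\psi_i\in(0,\pi),$$

where the $\alpha_i$ and $\lambda_i=\cos\psi_i$ obey (10). This set is compact under entrywise convergence and does not depend on $\sigma$ or $\tau$. All its members have order $n$, and it contains the sequence (4) of every $f\in\mathcal F_\sigma$.

Write $D(W)=\det M_0(W)$ for the determinant formed with the exact entries, and put $D=1$ for an empty window. We first replace the zero tests in (2) by thresholds.

**Lemma 2.** *Let $W$ be a window of size $d\le n$, and let $\delta>0$. There are $\varepsilon_0,\delta'>0$ and a sampling rule with the following property. Let $y\in\mathcal K$ satisfy $|D(W)|\ge\delta$, and let all entries be read with error at most $\varepsilon_0$. Then the rule ends with a window $W'\supseteq W$ of size $n$ such that $|D(W')|\ge\delta'$, and it reads only entries on $(W')^{+n}$.*

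*Proof.* We use induction on $n-d$, the case $d=n$ being trivial. Let $d<n$, and let $\mathcal K'$ be the compact set of $y\in\mathcal K$ with $|D(W)|\ge\delta$. We may assume that it is not empty.

Put $R=2(n-d)$. Denote the values (2), for $N=n$, by $z_1,\dots,z_R$, and the corresponding enlarged windows by $W_1,\dots,W_R$. Each $z_r$ is a rational function of finitely many entries, with denominator $D(W)$. So it is continuous on $\mathcal K'$, and its computed value $\tilde z_r$ tends to $z_r$ uniformly on $\mathcal K'$ as the errors tend to zero.

By Corollary 1 the $z_r$ have no common zero on $\mathcal K'$. Choose $\theta_R>0$ with

$$3\theta_R<\min_{\mathcal K'}\max_r|z_r|.$$

For $r=R,\dots,1$ in turn, choose $\delta_r>0$ and $0<\theta_{r-1}\le\theta_r$ such that on $\mathcal K'$

$$|z_r|\ge\theta_r\ \text{ and }\ |z_l|\le3\theta_{r-1}\text{ for all }l<r\quad\Longrightarrow\quad|D(W_r)|\ge\delta_r. \tag{12}$$

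This is possible. Otherwise a limit of counterexamples would satisfy $z_1=\dots=z_{r-1}=0$, $z_r\ne0$ and $D(W_r)=0$, contrary to Lemma 1.

Take $\varepsilon_0$ so small that $|\tilde z_r-z_r|\le\theta_1$ for all $r$. The rule moves to $W_r$ for the first $r$ with $|\tilde z_r|>2\theta_r$. Such an $r$ exists by the choice of $\theta_R$, and it satisfies the premise of (12). As in Theorem 1, all entries read so far lie in $W_r^{+|W_r|}$.

Now continue with the rule that the induction hypothesis provides for $W_r$ and $\delta_r$. Taking minima over $r$ gives the final $\varepsilon_0$ and $\delta'$. $\square$

*Proof of Theorem 5(a).* Changing $\tau$ by a multiple of $2\sigma$ only renumbers the progression, so we may assume $|\tau|\le\sigma$. All constants below depend only on $n$ and $\gamma$.

Apply Lemma 2 to the empty window $[0,-1]$ with $\delta=1$. From $3n$ samples we obtain one of finitely many windows $W'$, with $|D(W')|\ge\delta'$.

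On the compact set of such data, the roots $\lambda_i$ of $p$ are simple and stay away from $\pm1$. Hence the $\lambda_i$, the angles $\psi_i=\arccos\lambda_i$ and the coefficients $A_i$ in

$$y_j^{(i)}=A_ie^{\mathrm ij\psi_i}+\overline{A_i}\,e^{-\mathrm ij\psi_i}$$

are smooth functions of the samples near that set. For small $\varepsilon$ they are therefore computed with error $O(\varepsilon)$. Moreover $|A_i|\ge\gamma/2$.

Replace $(\alpha_i,\phi_i)$ by $(\chi\alpha_i,-\phi_i)$ if necessary, so that $\phi_i\sigma=\psi_i+2\pi\ell_i$ with $\ell_i\in\mathbb Z$. The condition $|\phi_i|<\pi$ means $-\sigma/2\le\ell_i<\sigma/2$. By (5),

$$e^{2\pi\mathrm i\ell_i\tau/\sigma}=\chi\,\big(A_i/\overline{A_i}\big)\,e^{-\mathrm i\psi_i\tau/\sigma}.$$

The right-hand side is known up to $O(\varepsilon)$, while distinct $\sigma$-th roots of unity are at least $4/\sigma$ apart. So if $\varepsilon\le\kappa/\sigma$ with $\kappa$ small enough, rounding gives the left-hand side exactly. Since $\gcd(\sigma,\tau)=1$, this determines $\ell_i$.

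Consequently $\phi_i=(\psi_i+2\pi\ell_i)/\sigma$ is found with error $O(\varepsilon/\sigma)$. The coefficient $\alpha_i$ equals $2A_ie^{-\mathrm i\phi_i\tau/2}$ for the cosine and $2\mathrm iA_ie^{-\mathrm i\phi_i\tau/2}$ for the sine, so it is found with error $O(\varepsilon)$. Finally, $\phi_i>0$ exactly when $\ell_i\ge0$, so the normalization (10) can be restored. This proves (11). $\square$
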